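# Randomly Initialized QR FastICA with Comparable Kurtoses: The One-Third Rule for the Leading Units, and Complete Separation in Polylogarithmically Many Sweeps with Restarts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel FastICA with a cubic nonlinearity and a QR orthogonalization after every update is observed to converge in a few sweeps. Earlier guarantees for such iterations from a random start treat one unit after another. This paper analyzes the units simultaneously, assuming a large number $m$ of sources, exact statistics, a Haar random start, and nonzero kurtoses whose moduli lie within a fixed ratio.

We prove that, under an explicit condition making collisions rare, each leading unit tracks an independent single-unit run with high probability. For equal kurtosis moduli, the condition covers the first $m/\mathrm{polylog}(m)$ units, which is optimal up to the logarithmic factor. All but a vanishing fraction of the covered units separate distinct sources after $O(\log\log m)$ sweeps. Over an explicit range of sweeps, a bounded interference index of each such unit falls on average by a factor asymptotic to three, or 4.77 dB, per sweep. When unconverged units are periodically redrawn, all $m$ sources are separated in a polylogarithmic expected number of sweeps.

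## 1. INTRODUCTION

The FastICA algorithm of Hyvärinen and Oja [1] owes much of its popularity in blind source separation to the small number of iterations that it needs. Let

$$x(n)=As(n),\qquad 1\le n\le N, \tag{1}$$

where $A$ is invertible and $s(n)$ contains $m$ independent sources with zero means, unit variances and kurtoses $\kappa_i$. The parallel implementation given by Douglas [2, Table 1] has two stages.

1. The measurements are whitened, giving vectors $v(n)$.
2. An orthogonal matrix $W_k$, whose columns are called *units*, is updated by the *sweep*

$$W_{k+1}=\mathrm{GS}\Big[\frac1N\sum_{n}v(n)f\big(W_k^Tv(n)\big)^T-3W_k\Big]. \tag{2}$$

Here $f$ cubes each entry, and GS is Gram–Schmidt orthonormalization of the columns. Other sign conventions for QR only change the signs of the units. If a residual vanishes, we replace it by a unit vector orthogonal to the preceding columns, using any measurable rule that depends only on those columns.

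In source coordinates, and in the limit $N\to\infty$, the sweep becomes [1, 2]

$$C_{k+1}=\mathrm{GS}[Kf(C_k)],\qquad K=\mathrm{diag}(\kappa_i),\qquad C_k=[c_{1k}\cdots c_{mk}]. \tag{3}$$

We take $C_0=\mathrm{GS}[g_1\cdots g_m]$ with independent standard Gaussian vectors $g_j$, so that $C_0$ is Haar distributed. Positive scaling of $K$ has no effect, and we assume

$$1=|\kappa_1|\ge\cdots\ge|\kappa_m|\ge1/\gamma \tag{4}$$

for a fixed $\gamma\ge1$. The signs of the kurtoses are arbitrary.

Douglas [2] asked how quickly the inter-channel interference (ICI) decreases and how many iterations are required. His numerical studies indicated a reduction to one-third per iteration, whatever the kurtoses. Douglas, Yuan and Oja [3] analyzed this rule for a single unit. For the QR algorithm, Shen, Kleinsteuber and Hüper [4] proved local convergence.

The closest global result is due to Sharan and Valiant [5], for the analogous iteration on incoherent third-order tensors. With periodic redrawing of units, they recover $m$ components in dimension $d$ in $O(m(\log m+\log\log d))$ sweeps. Their proof waits for each unit to converge before treating the next, although they observe that the units converge together. They also prove an $O(\log\log d)$ bound for a single unit on random tensors. The simultaneous results in [6, 7] require a specially computed start and gaps between the weights, so they exclude identically distributed sources.

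In this paper, we analyze a unit while its predecessors are still moving. Define $L$, the weights $\pi_i$ and the *load* $\pi[r]$ by

$$\pi_i=e^{-L/|\kappa_i|},\qquad \sum_{i=1}^m\pi_i=1,\qquad \pi[r]=\sum_{i\le r}\pi_i. \tag{5}$$

Then $\gamma^{-1}\ln m\le L\le\ln m$. For equal moduli, $\pi[r]=r/m$. Put $\alpha=125\gamma$. For (3)–(4) and large $m$, we prove the following.

- If $\pi[r]\le(\ln m)^{-\alpha}$, each of the first $r$ units tracks its own independent single-unit run, with high probability, over an explicit range of sweeps (Theorem 2.1).
- These units obey the one-third rule for a bounded form of the ICI, up to an explicit error. Almost all of them are separated after $\lceil2\log_3\ln m\rceil$ sweeps (Theorem 3 and Corollary 3.1).
- If converged units are kept and the others are periodically redrawn, all sources are separated in $(\ln m)^{O(\gamma)}$ sweeps on average (Theorem 4).

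The first two results concern the unmodified algorithm. We do not prove a bound for all $m$ units without redrawing. The logarithmic exponents are large and have not been optimized.

## 2. STATISTICAL ANALYSIS OF THE PROJECTED UPDATE

Throughout, $\lesssim$ and $O(\cdot)$ hide constants depending only on $\gamma$. The parameter $Q$ is at least a sufficiently large $Q_0(\gamma)$, and

$$q=\ln Q,\qquad b_i=|\kappa_i|^{1/2},\qquad D=3^k.$$

We write $u(i)$ for an entry of $u$, $e_i$ for a coordinate vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|Y\|_p=(E|Y|^p)^{1/p}$.

The first $j-1$ units never depend on $g_j$. Conditionally on them, unit $j$ is the normalization of $u_k$, as long as $u_k\neq0$, where

$$w_0=g,\qquad u_k=P_kw_k,\qquad w_{k+1}=Kf(u_k). \tag{6}$$

Here $g$ is standard Gaussian and $P_k$ projects onto the orthogonal complement of the preceding units at sweep $k$. Little is known about these projectors, so we derive bounds that hold for all of them.

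**Theorem 1:** *Let the $P_k$ in (6) be any fixed orthogonal projectors, and let $K$ be any diagonal matrix with $\|K\|\le\eta$. For real $p\ge2$, put $\mu=\eta^{(D-1)/2}(pD/e)^{D/2}$. Then, for every vector $v$,*

$$E|v^Tw_k|^p\le14(pD)^2(\|v\|\mu)^p. \tag{7}$$

*Let $w'_k$ be obtained from (6) with a diagonal $K'$ that has norm at most $\eta$ and differs from $K$ in at most $h$ entries. Then, for every matrix $V$ with rows $v_i^T$,*

$$\sum_i\|v_i^T(w_k-w_k')\|_p^2\le15D^2h\|V\|^2\mu^2. \tag{8}$$

**Corollary 1.1:** *Assume (4), $2D\le\xi^2\le2Q$, $1\le r\le m$ and $\omega\ge1$. Let $V$ be $m\times m$, with $\|v_i\|\le1$, $\|V\|^2\le\omega$ and $\|V\|_F^2\le\omega r$. Then*

$$\Pr\Big\{\max_i b_i|v_i^Tw_k|>\xi^D\Big\}\lesssim\omega Q^{11}\sum_{i\le r}e^{-\xi^2/(2|\kappa_i|)}. \tag{9}$$

*Proof:* We first need a form of the graph-sum bound of Mingo and Speicher [8]. Take a connected multigraph with even degrees and a matrix on each edge. Assign an index to each vertex and multiply the corresponding matrix entries. Sum over all assignments in which one chosen vertex has a fixed index $l$. The modulus of this sum is at most the product of the spectral norms of the matrices.

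To see this, follow an Euler tour from the chosen vertex, starting with the vector $e_l$. Along each edge, apply its matrix or its transpose to the first tensor factor. At the chosen vertex, project that factor onto $e_l$. Every other vertex that is visited more than once receives an extra tensor factor, as follows:

- at the first visit, apply $e_i\mapsto e_i\otimes e_i$;
- at intermediate visits, apply $e_i\otimes e_{i'}\mapsto\delta_{ii'}e_i\otimes e_i$;
- at the last visit, apply $e_i\otimes e_{i'}\mapsto\delta_{ii'}e_i$.

These maps are contractions, and they force all visits to a vertex to use the same index. The graph sum is the $l$th entry of the final vector, which proves the bound.

Next, let $F$ be a polynomial in $g$ with Hermite components $F_n$, and put $\Psi_F(\rho)=\sum_n\rho^n\|F_n\|_2^2$. We use two standard facts [9]. Nelson's hypercontractive inequality gives $\|F\|_s^2\le\Psi_F(s-1)$ for $s\ge2$. Mehler's formula gives $\Psi_F(\rho)=E\{F(g)F(g')\}$ for $0\le\rho\le1$, where $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$.

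If $F$ is homogeneous of degree $d$, Wick's formula expands this expectation over pairings of two groups of $d$ Gaussian factors. A pairing with $n$ pairs joining the groups has weight $\rho^n$. The expansion is a polynomial identity in $\rho$, so it also holds at $\rho=s-1$. The total weight of all pairings is $(d!)^2$ times the coefficient of $t_1^dt_2^d$ in $\exp(t_1^2/2+t_2^2/2+\rho t_1t_2)$. Evaluating this series at $t_1=t_2=\sqrt{d/s}$ bounds the total weight by

$$(d!)^2(se/d)^d\le e^2d\,(sd/e)^d. \tag{10}$$

Unfolding (6) represents $v^Tw_k$ as a sum over a ternary tree with $D$ Gaussian leaves and $(D-1)/2$ internal vertices. Each internal vertex carries a factor $K$, which we absorb into the edge above it.

For (7), assume $\|v\|=1$. Put $a=\lfloor p/2\rfloor$, $s=p/a\in[2,4)$, $d=aD$ and $F=(v^Tw_k)^a$. The product $F(g)F(g')$ contains $2a$ trees. Attach each one through the matrix $e_1v^T$ to a common root whose index is fixed to be $1$. Pairing the leaves gives a connected graph in which the root has degree $2a$ and every other vertex has degree four. Its sum has modulus at most $\eta^{a(D-1)}$. By (10),

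$$E|v^Tw_k|^p=\|F\|_s^s\le(e^2d\,\mu^{2a})^{s/2}\le e^4d^2\mu^p.$$

Since $d\le pD/2$, (7) follows.

For (8), let $F_i=v_i^T(w_k-w_k')$ and expand $\sum_iF_i(g)F_i(g')$. In the first factor, change $K$ to $K'$ one vertex at a time. This gives $(D-1)/2$ trees, each with a marked vertex carrying $K-K'$. The second factor is a difference of two trees. Summation over $i$ joins the two top vertices by an edge carrying $V^TV$.

Each pairing now gives $D-1$ connected graphs with even degrees. Fixing the marked vertex at each of its at most $h$ contributing indices bounds each graph sum by $2h\|V\|^2\eta^{D-1}$. Apply (10) with $d=D$ and $s=p$ to obtain (8).

For the corollary, we lower the large kurtoses in stages. Put $\eta_\nu=e^{-\nu/Q}$. Let $Y_i^\nu$ be $v_i^Tw_k$ computed with all kurtosis moduli capped at $\eta_\nu$, so that $Y_i^0=v_i^Tw_k$. Let $H_\nu=\{i:|\kappa_i|>\eta_{\nu+1}\}$, and let $n\le Q\ln\gamma$ be the first index with $|H_n|\ge r$.

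Write $\theta_\nu=e^{-\xi^2/(2\eta_\nu)}$, and let $\Sigma$ be the sum in (9). For $i\in H_\nu$ we have $\theta_\nu\le e^\gamma e^{-\xi^2/(2|\kappa_i|)}$. Therefore

$$|H_\nu|\theta_\nu\lesssim\Sigma\quad(\nu<n),\qquad r\theta_n\lesssim\Sigma. \tag{11}$$

At level $\nu\le n$, take $p=\xi^2/(\eta_\nu D)\ge2$. Then $pD\le2\gamma Q$, $\mu=\eta_\nu^{-1/2}\xi^De^{-D/2}$ and $e^{-pD/2}=\theta_\nu$. Markov's inequality and (7) give

$$\Pr\{\sqrt{\eta_\nu}\,|Y_i^\nu|>(1-Q^{-1})\xi^D\}\lesssim Q^2\|v_i\|^2\theta_\nu. \tag{12}$$

For $\nu<n$, put $\tau_{i\nu}=\|Y_i^\nu-Y_i^{\nu+1}\|_p/\mu$. By (8), $\sum_i\tau_{i\nu}^2\le15Q^2\omega|H_\nu|$. Hence the set $B_\nu=H_\nu\cup\{i:\tau_{i\nu}>Q^{-3}\}$ has at most $16Q^8\omega|H_\nu|$ elements. For $i\notin B_\nu$,

$$\Pr\{\sqrt{\eta_\nu}\,|Y_i^\nu-Y_i^{\nu+1}|>Q^{-3}\xi^D\}\le(Q^3\tau_{i\nu})^p\theta_\nu\le Q^6\tau_{i\nu}^2\theta_\nu. \tag{13}$$

Let $\nu(i)$ be the first $\nu<n$ with $i\in B_\nu$, or $n$ if there is none. Then $b_i^2\le\eta_\nu$ for all $\nu\le\nu(i)$. Apply (12) at level $\nu(i)$ and (13) at all earlier levels. Outside these events, telescoping gives

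$$b_i|Y_i^0|\le(1-Q^{-1}+nQ^{-3})\xi^D\le\xi^D.$$

The total probability of the events, over all $i$, is

$$\lesssim\sum_{\nu<n}Q^{10}\omega|H_\nu|\theta_\nu+Q^2\omega r\theta_n.$$

By (11), this proves (9). ∎

*Discussion:* The right side of (9) involves only $r$ sources. Up to the factor $\omega Q^{11}$, a set of about $r$ coordinates is no more likely to produce a large entry than the $r$ strongest sources would be without any projection.

## 3. DECOUPLING ANALYSIS OF THE PARALLEL ALGORITHM

Let $y_0=g_j$ and $y_{k+1}=Kf(y_k)$, and put $c^\circ_{jk}=y_k/\|y_k\|$. These single-unit runs are independent for different $j$. They satisfy [1]

$$b_i|y_k(i)|=\big(b_i|g_j(i)|\big)^D. \tag{14}$$

Assume (4) and

$$Q\ge\max(Q_0,\ln m),\qquad\pi[j-1]\le Q^{-\alpha}, \tag{15}$$

where $\pi[0]=0$. Let $T=\lfloor3\log_3Q\rfloor$. We also allow each column update in (3) to be $Kf(c)+d_k(c)$, for fixed measurable perturbations satisfying

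$$\sup_{\|c\|=1}\|d_k(c)\|\le m^{-3/2}Q^{-7}. \tag{16}$$

**Theorem 2.1:** *Under (4), (15) and (16), with probability $1-O(1/Q)$, we have $\|c_{jk}-c^\circ_{jk}\|\le Q^{-2}$ for every $k$ such that*

$$(\ln m)^2/\ln Q\le3^k\le Q^3. \tag{17}$$

**Theorem 2.2:** *Under the same assumptions, condition on $g_1,\dots,g_{j-1}$. For all but at most $(j-1)Q^\alpha$ indices $i$, the conditional probability that $c_{jT}$ lies within $Q^{-2}$ of $\pm e_i$ is at least $\pi_iQ^{-3\gamma}$.*

*Proof:* Condition on the preceding units. Put $r=j-1$, $g=g_j$ and $\Pi_k=I-P_k$, which has rank $r$. Define $u_k,w_k$ by the unperturbed recursion (6) with these projectors. Put $z_i=b_i|g(i)|$ and $Z=\max_iz_i$. We shall use $T+1\le Q$, $4^T\le Q^4$, $7^T\le Q^6$ and

$$e^{-t^2/2}/(1+t)\lesssim\Pr\{|g(i)|>t\}\le e^{-t^2/2},\qquad t\ge0. \tag{18}$$

If $r=0$, then $u_k=y_k$ and Steps 1–4 are unnecessary. In those steps we assume $r\ge1$. Then $\pi_1\le Q^{-\alpha}$, so $\alpha q\le L\le Q$ and $m\ge Q^\alpha$.

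*Step 1: The large initial entries avoid the preceding units.* Set

$$\xi^2=2(L-27q),\qquad\varepsilon=Q^{-27\gamma-14},\qquad\omega=Q/\varepsilon^2\le Q^\alpha.$$

Call $i$ *free* if $\|\Pi_ke_i\|\le\varepsilon$ for all $k\le T$. Since $\sum_i\|\Pi_ke_i\|^2=r$, at most $\omega r$ indices are not free. Their weights $\pi_i$ sum to at most $\omega\pi[r]$.

Let $S=\{i:z_i>(1-Q^{-1})\xi\}$. By (18), $\Pr\{i\in S\}\lesssim\pi_iQ^{27\gamma}$ and $\Pr\{z_i^2\ge2(L-q)\}\gtrsim\pi_i\sqrt Q$. The $z_i$ are independent. Thus, with probability $1-O(1/Q)$,

$$\text{all }i\in S\text{ are free},\quad|S|\le Q^{27\gamma+1},\quad Z^2\ge2(L-q),\quad\|g\|\le2\sqrt m. \tag{19}$$

*Step 2: The early sweeps create no other large entry.* Call $k$ *early* if $2\cdot3^k\le\xi^2$, and *late* otherwise. At each early $k$, apply Corollary 1.1 with $2\omega$ in place of $\omega$. Take $v_i=\Pi_ke_i/\varepsilon$ for free $i$, and $v_i=P_ke_i$ otherwise. The total failure probability is $\lesssim\omega Q^{12+27\gamma}\pi[r]\le1/Q$.

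Outside this event, $b_i|u_k(i)|\le\xi^D$ for nonfree $i$, and $b_i|(\Pi_kw_k)(i)|\le\varepsilon\xi^D$ for free $i$. For free $i\notin S$, the numbers $\rho_k=b_i|u_k(i)|/\xi^D$ therefore satisfy, at early times,

$$\rho_0\le1-Q^{-1}+\varepsilon,\qquad\rho_{k+1}\le\rho_k^3+\varepsilon.$$

By induction, they stay below $1-1/(2Q)$. We conclude that

$$b_i|u_k(i)|\le\xi^D\qquad\text{for all early }k\text{ and }i\notin S. \tag{20}$$

*Step 3: A clipped iteration controls the late sweeps.* Define $a_k=\xi^D$ for early $k$ and $a_k=Q^4a_{k-1}^3$ for late $k$. Summing a geometric series gives

$$D^{-1}\ln a_k\le\ln\xi+12q/\xi^2\le\ln\xi+12q/L.$$

By (19), $\ln(Z/\xi)\ge13q/L$. Hence

$$\xi^D\le a_k\le Z^DQ^{-D/L}. \tag{21}$$

Let $\phi_k$ clip entry $i$ to the interval $[-a_k/b_i,a_k/b_i]$, and define

$$\tilde w_0=g,\qquad\tilde u_k=P_k\tilde w_k,\qquad\tilde w_{k+1}=Kf(\phi_k(\tilde u_k)).$$

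As a function of $g$, the vector $\tilde w_k$ is odd and has Lipschitz constant at most $\Lambda_k=\prod_{l<k}3a_l^2$. We have $\Lambda_0\le a_0$ and, by induction, $\Lambda_k\le3^ka_{k-1}^3\le3^ka_k$ for $k\ge1$.

A centered $\Lambda$-Lipschitz function of $g$ exceeds $Q\Lambda$ in modulus with probability at most $2e^{-Q^2/2}$ [10]. Apply this to the entries of $P_k\tilde w_k$ and $\Pi_k\tilde w_k$, and recall that $m\le e^Q$. With probability $1-O(1/Q)$, for all $k\le T$,

$$\phi_k(\tilde u_k)=\tilde u_k\ \ (k\text{ late}),\qquad|(\Pi_k\tilde w_k)(i)|\le\varepsilon Q^4a_k\ \ (i\text{ free}). \tag{22}$$

Also, $\|\tilde u_{k+1}\|\le a_k^2\|\tilde u_k\|$, so that $\|\tilde u_k\|\le2\sqrt m\,a_k$.

*Step 4: Comparison.* Fix $g$ satisfying (19), (20) and (22). Call $g'$ *admissible* if $g'=g$, or if $g'$ differs from $g$ only at one free index $i$ and $b_i|g'(i)|\ge Z$. Set $S'=S$ in the first case and $S'=S\cup\{i\}$ in the second. Let $u'_k,w'_k,y'_k,Z'$ be computed from $g'$, so that $Z'\ge Z$. The clipped iteration is always started from $g$.

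Let $h_k$, $\hat w_k$ and $t_k$ all equal $y'_k$ on $S'$. Off $S'$, let them equal $\tilde u_k$, $\tilde w_k$ and $\phi_k(\tilde u_k)$, respectively. Then

$$\hat w_0=g',\qquad \hat w_{k+1}=Kf(t_k),\qquad b_i|t_k(i)|\le Z'^D.$$

Let $\Delta_k$ be the supremum of $\|u'_k-h_k\|/Z'^D$ over admissible $g'$. Writing $1_{S'}$ for the coordinate projector, we have the identity

$$P_k\hat w_k-h_k=-\Pi_k1_{S'}(y'_k-\tilde w_k)-1_{S'}\Pi_k\tilde w_k.$$

All indices in $S'$ are free, and the entries of $y'_k$ and $\tilde w_k$ are at most $\sqrt\gamma Z'^D$ in modulus. By (21) and (22),

$$\|P_k\hat w_k-h_k\|\le|S'|\,\varepsilon\,(2\sqrt\gamma+Q^4)Z'^D\le4Q^{-9}Z'^D. \tag{23}$$

At late times, $t_k=h_k$. At early times, (20) places $u_k(i)$ in the clipping interval for $i\notin S$. Clipping therefore moves $\tilde u_k(i)$ by at most $|\tilde u_k(i)-u_k(i)|$. In both cases $\|t_k-h_k\|\le\Delta_kZ^D$, and so

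$$\|u'_k-t_k\|\le2\Delta_kZ'^D,\qquad b_i|u'_k(i)|\le(1+2\Delta_k)Z'^D. \tag{24}$$

Apply the mean value theorem to each entry of $w'_{k+1}-\hat w_{k+1}=Kf(u'_k)-Kf(t_k)$. Together with (23), this gives

$$\Delta_0\le4Q^{-9},\qquad\Delta_{k+1}\le6(1+2\Delta_k)^2\Delta_k+4Q^{-9}.$$

The multiplier is at most seven while $\Delta_k\le0.04$. Induction yields $\Delta_k\le8\cdot7^kQ^{-9}\le8Q^{-3}$ for $k\le T$.

Off $S'$, we have $|y'_k(i)|\le\sqrt\gamma\,\xi^D$. Hence $\|h_k-y'_k\|\lesssim\sqrt m\,a_k$, and (21) gives

$$\|u'_k-y'_k\|\lesssim\big(Q^{-3}+\sqrt m\,Q^{-D/L}\big)Z'^D. \tag{25}$$

Moreover, $Z'^D\le\|y'_k\|\le\sqrt{\gamma m}\,Z'^D$. Thus $\|u'_k\|\lesssim\sqrt m\,Z'^D$ for all $k\le T$. In the range (17), $Q^{-D/L}\le1/m$, so

$$\|u'_k-y'_k\|\lesssim Q^{-3}\|y'_k\|. \tag{26}$$

When $r=0$, these last two bounds and the entrywise bound in (24), with $\Delta_k=0$, hold for every $g'\ne0$. In that case we call all indices free and all nonzero starts admissible.

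*Step 5: The perturbation.* Let $c_k$ be the actual unit started from $g'$. Define

$$\bar u_0=P_0g',\qquad\bar u_{k+1}=P_{k+1}\big(Kf(\bar u_k)+\|\bar u_k\|^3d_k(c_k)\big).$$

By homogeneity, $\bar u_k=\|\bar u_k\|c_k$. Put $\delta_k=\|\bar u_k-u'_k\|/Z'^D$, so that $\delta_0=0$. While $\delta_k\le0.1$, (16) and (24) give

$$\delta_{k+1}\le4\delta_k+O(Q^{-7}).$$

Hence $\delta_k\lesssim Q^{-3}$ for $k\le T$. Combining this with (26) and normalizing, we obtain

$$\big\|c_k-y'_k/\|y'_k\|\big\|\lesssim Q^{-3} \tag{27}$$

throughout (17). Taking $g'=g$ proves Theorem 2.1.

*Step 6: A prescribed source.* Fix a free index $i$. Form $g'$ by replacing $g(i)$ with an independent standard Gaussian variable, so that $g'$ has the law of $g_j$.

With probability at least $1/2$, the vector $g$ satisfies the preceding events and $Z^2\le2(L+q)$. Independently, $b_i^2g'(i)^2\ge2(L+2q)$ with probability $\gtrsim\pi_iQ^{-2\gamma-1/2}$, by (18). The two events therefore occur together with probability at least $\pi_iQ^{-3\gamma}$.

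In that case $g'$ is admissible. Since $3^T>Q^3/3$ and $L+2q\le2Q$,

$$\sqrt{\gamma m}\,(Z/Z')^{3^T}\le\sqrt\gamma\,e^{Q/2-Q^2/12}\le Q^{-3}.$$

By (14) and (27), $c_T$ lies within $Q^{-2}$ of $\pm e_i$. This proves Theorem 2.2. ∎

*Discussion:*

1. For equal moduli, (15) allows $m/(\ln m)^{125}$ units. Theorem 2.1 cannot extend to $\lambda m$ units for a fixed $\lambda>0$. That many independent runs find only $(1-e^{-\lambda}+o(1))m$ different sources, whereas separated orthogonal units find distinct ones.

2. Condition (16) covers (2) on a single, reused data block. Suppose that the samples are i.i.d., the eighth moments are bounded, the kurtoses are bounded away from zero, and $W_0$ is Haar and independent of the data. The sample covariance $\hat\Sigma$ and the sample fourth-moment tensor of the sources have mean squared Frobenius errors $O(m^2/N)$ and $O(m^4/N)$, with constants depending on these moment bounds. The whitened data are an orthogonal transform of $\hat\Sigma^{-1/2}s(n)$, and the population fourth-moment tensor is bounded on unit vectors. For $N\ge m^9$, the update error is therefore at most $m^{-2}$ with probability $1-O(1/m)$. This implies (16) when $Q^{14}\le m$, which (15) guarantees for $j\ge2$. The theorems then apply conditionally on the data.

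## 4. INITIAL CONVERGENCE OF THE PARALLEL ALGORITHM

The interference of a unit vector is $\mathrm{ICI}(c)=1/\max_ic(i)^2-1$. We use the bounded index $J(c)=1-\sum_ic(i)^4$, which satisfies

$$\frac{\mathrm{ICI}}{1+\mathrm{ICI}}\le J\le\frac{2\,\mathrm{ICI}}{1+\mathrm{ICI}},\qquad J=2\,\mathrm{ICI}+O(\mathrm{ICI}^2).$$

Let $I$ maximize $b_i|g(i)|$, and put $\beta=(E\{g(I)^2\}-1)/2$. Since $g(I)^2\ge\gamma^{-1}\max_ig(i)^2$, the constant $\beta$ has order $\ln m$. For equal moduli, $\beta\sim\ln m$.

**Theorem 3:** *Assume (4), (15) and (16), with $m$ sufficiently large. For $k$ in the range (17),*

$$E\{J(c_{jk})\}=\beta\,3^{-k}\Big(1+O\big(\sqrt{3^{-k}\ln m}\big)\Big)+O(1/Q). \tag{28}$$

*In particular, within that range, $E\{J(c_{j,k+1})\}/E\{J(c_{jk})\}\to1/3$ whenever $3^k/\ln m\to\infty$ and $3^k=o(Q\ln m)$.*

**Corollary 3.1:** *Consider (3)–(4) as $m\to\infty$, with $\pi[r]\le(\ln m)^{-\alpha}$. After $\lceil2\log_3\ln m\rceil$ sweeps, with probability tending to one, $(1-o(1))r$ of the first $r$ units lie within $o(1)$ of signed coordinate vectors belonging to distinct sources.*

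*If $\pi[r]\le m^{-\epsilon}$ for a fixed $\epsilon>0$, the same holds after $\lceil\log_3\ln m+s_m\rceil$ sweeps, for any $s_m\to\infty$ with $s_m\le\ln\ln m$.*

*Proof:* Put $p_i=c^\circ_{jk}(i)^2$. By (14),

$$g(i)\,\frac{\partial p_i}{\partial g(i)}=2Dp_i(1-p_i).$$

Gaussian integration by parts gives $E\{g(i)^2p_i\}=E\{p_i+2Dp_i(1-p_i)\}$. Summing over $i$ yields the exact relation

$$E\{J(c^\circ_{jk})\}=\frac{1}{2D}\Big(E\sum_ig(i)^2p_i-1\Big)\lesssim\frac{\ln m}{D}. \tag{29}$$

Write $J=J(c^\circ_{jk})$. By (14), $p_I\ge\gamma^{-1}\max_ip_i$. Also, $J\ge p_I(1-p_I)$ and $J\ge1-\max_ip_i$. Considering whether or not $\max_ip_i\ge1/2$, we find $1-p_I\le2\gamma J$. The Cauchy–Schwarz inequality and (29) now give

$$E\Big|\sum_ig(i)^2p_i-g(I)^2\Big|\le E\Big\{(1-p_I)\max_ig(i)^2\Big\}\lesssim\ln m\,\sqrt{\frac{\ln m}{D}}.$$

Substitution into (29) proves (28) for $c^\circ_{jk}$. Because $J$ is bounded and 4-Lipschitz on the sphere, Theorem 2.1 transfers it to $c_{jk}$.

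For the corollary, take $Q=\ln m$ and $Q=m^{\epsilon/\alpha}$, respectively. In both cases $E\{J(c_{jk})\}=o(1)$ uniformly in $j\le r$. Markov's inequality gives the claimed fraction, and orthogonality makes the sources distinct. ∎

*Discussion:* The kurtoses affect $\beta$ but not the factor $1/3$, in agreement with the observation in [2]. For equal moduli and $m^{1-\epsilon}$ units, the rule holds for a number of consecutive sweeps of order $\log m$.

## 5. COMPLETE SEPARATION BY THE RESTARTED ALGORITHM

We now redraw unconverged units, following an idea in [5]. To recognize converged units, let $R(c)=K\,\mathrm{diag}(c(i)^2)$. By [2, Eq. (30)], this matrix equals $E\{(w^Tv)^2vv^T\}-I-2ww^T$ in whitened coordinates, where $w$ is the unit corresponding to $c$. The test in Table 1 therefore requires no knowledge of $A$, $K$ or $\gamma$.

**Table 1:** One round of the restarted algorithm, with $Q=\ln m$ and $T=\lfloor3\log_3Q\rfloor$. Initially no units are kept.

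| Step | Operation |
|---|---|
| 1 | Append fresh Gaussian columns after the kept units to obtain $m$ columns, and apply GS. |
| 2 | Perform $T$ sweeps (3). |
| 3 | Keep exactly the units satisfying $\lvert c^TR(c)c\rvert\ge(1-1/Q)\lVert R(c)\rVert_F$. |
| 4 | Perform $T$ sweeps on the kept units. Stop if there are $m$ of them. |

**Theorem 4:** *Assume exact statistics, (4) and $m\ge m_0(\gamma)$. The expected number of sweeps before the algorithm in Table 1 stops is at most $(\ln m)^{3\alpha}$. On stopping, its units lie within $m^{-5}$ of the columns of a signed permutation matrix.*

*Proof:* We first check the test. By the Cauchy–Schwarz inequality,

$$|c^TR(c)c|\le\|R(c)\|_F\sqrt{1-J(c)}.$$

A kept unit thus has $J\le2/Q$ and lies within $2Q^{-1/2}$ of a signed coordinate vector. Conversely, if $c(i)$ is an entry of largest modulus, then

$$|c^TR(c)c|\ge|\kappa_i|(1-J)^2-J^2,\qquad\|R(c)\|_F\le|\kappa_i|+J.$$

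Every unit within $Q^{-2}$ of a signed coordinate vector therefore passes.

Next, we need a dimension-free form of the local convergence studied in [4]. Suppose that some orthonormal columns each lie within a sufficiently small $\delta$ of a signed coordinate vector. After applying $Kf$, their dominant entries have modulus at least $1/(2\gamma)$. The matrix of remaining entries has absolute column sums at most $\delta^3$. Its absolute row sums are at most $\delta$, because the original rows have norm at most one. Its spectral norm is consequently at most $\delta^2$.

After positive column scaling, the updated matrix is within $O(\delta^2)$ in spectral norm of the matrix of signed coordinate vectors. Its Gram matrix is $I+O(\delta^2)$, so the projection of each column on the span of its predecessors has norm $O(\delta^2)$. One sweep thus replaces $\delta$ by $O(\delta^2)$.

Since $2^T\ge5\ln m$, Step 4 brings every kept unit within $m^{-5}$ of its source. In later rounds these units come first, retain this accuracy, and are kept again.

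Now condition on the past, and consider a round with $n\ge1$ sources remaining. Let $U$ be the $m\times n$ matrix of their coordinate vectors. At sweep $k$, the projector onto the complement of the previously kept units is within $O(m^{-4})$ of $UU^T$. This complement has an orthonormal basis $U_k$ with $\|U_k-U\|\lesssim m^{-4}$, independent of the fresh Gaussian vectors.

In these bases, the new units follow (3) in dimension $n$ from a Haar start, with perturbations

$$d_k(c)=U_{k+1}^TKf(U_kc)-U^TKf(Uc)=O(m^{-4}).$$

After the remaining kurtoses are rescaled, (4) and (16) hold in dimension $n$. Let $\pi_i$ now denote their weights (5).

Divide the original values $\ln|\kappa_i|$ into $O(Q)$ fixed bins of width $1/Q$. Within one bin, the current weights differ by at most a factor $e^\gamma$. Going down from the largest moduli, select the first bin whose remaining sources have total weight at least $Q^{-\alpha-2}$. Such a bin exists because the weights sum to one. Let $h$ be its number of remaining sources, and put $r=\lfloor hQ^{-\alpha-1}\rfloor$.

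The earlier bins have total weight $O(Q^{-\alpha-1})$, and every other weight is $O(1/h)$. Hence $\pi[r]\le Q^{-\alpha}$, and Theorem 2.2 applies to the first $r+1$ new units.

For each of these units, at most $h/Q$ sources are exceptional. The unit therefore finds a source in the selected bin, and is kept, with probability $\gtrsim Q^{-\alpha-2-3\gamma}$. Different units find different sources. Since $r+1\ge hQ^{-\alpha-1}$, the expected fraction of this bin removed in the round is

$$\gtrsim Q^{-2\alpha-3-3\gamma}. \tag{30}$$

Finally, give a bin with $h$ remaining sources the potential $1+1/2+\cdots+1/h$. The total potential starts at $O(Q^2)$ and never increases. Until the algorithm stops, its conditional expected decrease per round is bounded below as in (30). The expected number of rounds is thus $O(Q^{2\alpha+5+3\gamma})$. Each round uses $2T\le Q$ sweeps, and $2\alpha+6+3\gamma<3\alpha$. ∎

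## 6. CONCLUSIONS

For a random start and comparable nonzero kurtoses, orthogonalizing after every update does not make the leading FastICA units wait for one another. Under the load condition (15), they behave like independent single-unit runs, and they inherit both the doubly logarithmic separation time and the one-third rule. With restarts and exact statistics, this yields complete separation in polylogarithmically many sweeps, with no gap between kurtoses. Whether the restarts can be removed from that bound remains open.

## REFERENCES

[1] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, pp. 1483–1492, 1997.

[2] S. C. Douglas, "On the convergence behavior of the FastICA algorithm," *Proc. 4th Int. Symp. Independent Component Analysis and Blind Signal Separation*, 2003.

[3] S. C. Douglas, Z. Yuan, and E. Oja, "Average convergence behavior of the FastICA algorithm for blind source separation," *Proc. ICA 2006*, LNCS vol. 3889, 2006.

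[4] H. Shen, M. Kleinsteuber, and K. Hüper, "Local convergence analysis of FastICA and related algorithms," *IEEE Trans. Neural Networks*, vol. 19, 2008.

[5] V. Sharan and G. Valiant, "Orthogonalized ALS: A theoretically principled tensor decomposition algorithm for practical use," *Proc. ICML*, 2017; arXiv:1703.01804.

[6] P.-A. Wang and C.-J. Lu, "Tensor decomposition via simultaneous power iteration," *Proc. ICML*, 2017.

[7] F. Huang, J. Li, and X. You, "Guaranteed simultaneous asymmetric tensor decomposition via orthogonalized alternating least squares," arXiv:1805.10348.

[8] J. A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Functional Analysis*, vol. 262, 2012; arXiv:0909.4277.

[9] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997, Chs. 1, 4 and 5.

[10] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Theorem 5.6.
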